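# An $O(1/m^2)$ rate from the inertial safeguard alone: a relaxed conjugate gradient projection method for convex gradient equations with bounded solution sets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone equations; Inertial extrapolation; Three-term PRP method; Acceleration; Lower bounds

**Abstract.** The inertial three-term PRP projection method of Yuan, Liang and Li uses the extrapolation parameter $\min\{\tau,1/(m^2\|x_m-x_{m-1}\|^2)\}$ with $\tau<1$. The second entry is meant to restrain the inertia. We show that at the excluded value $\tau=1$ it produces acceleration of Nesterov type, with no momentum schedule. We assume that the mapping is the Lipschitz gradient of a convex function $f$ with a nonempty bounded solution set, and we use a modified line search and a relaxed projection. Then $f(x_m)-\min f=O(m^{-2})$, with an asymptotic bound that does not involve the distance to the solutions. Among all caps $\tau\in[0,1]$ and all powers $m^q$ in the safeguard, only $(\tau,q)=(1,2)$ gives this rate on every such problem. For a constant steplength and initial level sets of radius at most $R\ge2$, the best dimension-free constant valid for all $m$ is $e^{R^2/2}$ divided by the steplength, up to a factor $O(R)$.

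## 1. Introduction

We consider the system

$$\Omega(x)=0,\tag{1.1}$$

where $\Omega:R^n\to R^n$ is continuous and monotone. Our concern is the case $\Omega=\nabla f$ with $f$ convex, which includes smooth convex models of image restoration. We write $S$ for the solution set and $f_*=\min f$.

Derivative-free projection methods for (1.1) combine a cheap search direction with the separating hyperplane of Solodov and Svaiter (1999). Yuan and Zhang (2015) used a three-term Polak–Ribière–Polyak (PRP) direction. Following Ibrahim et al. (2021), Yuan et al. (2024) added the extrapolation $v_m=x_m+\tau_m\Delta x_m$, where $\Delta x_m=x_m-x_{m-1}$, and obtained the ITTPRP algorithm. Their parameter is the case $c=1$, $q=2$, $\tau<1$ of

$$\tau_m=\min\Big\{\tau,\ \frac{c^2}{m^q\|\Delta x_m\|^2}\Big\},\qquad \tau_m=\tau\ \text{ if }\Delta x_m=0.\tag{1.2}$$

Such rules were designed to enforce the condition $\sum\tau_m\|\Delta x_m\|^2<\infty$ of Alvarez and Attouch (2001). For that purpose any $q>1$ will do. The resulting convergence theorems require a cap below one (Lorenz and Pock, 2015, Theorem 1; Liang et al., 2017, Theorem 2.1). The closest proposal to ours is that of Lorenz and Pock (2015, Eq. (27)), who combine $q=2$ with Nesterov's coefficient $(m-1)/(m+2)$ in place of $\tau$. There the safeguard is added to a method that is already accelerated.

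Accelerated rates usually come from prescribed coefficients $\tau_m\approx1-a/m$. The gap $f(x_m)-f_*$ is $O(m^{-2})$ for $a=3$ (Nesterov, 1983; Beck and Teboulle, 2009) and $o(m^{-2})$ for $a>3$ (Attouch and Peypouquet, 2016). For $a<3$ the exponent is $2a/3$ (Attouch et al., 2019; Apidopoulos et al., 2020), which gives nothing at $a=0$. Attouch et al. (2023) studied damping that depends on the state. Maier et al. (2023) obtained $o(t^{-2+\delta})$, for every $\delta>0$, along bounded trajectories of an autonomous differential equation whose damping uses $f_*$.

We ask whether the rule (1.2) can accelerate by itself. The question comes from a detail in Yuan et al. (2024). Their Lemma 3.3 uses $\sum\tau_m\|\Delta x_m\|<\infty$, whereas the rule directly gives only $\tau_m\|\Delta x_m\|\le1/m$. This bound tends to zero, yet it lets the inertia carry the iterates arbitrarily far. We show that this is the right balance for acceleration.

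For a relaxed variant of ITTPRP, applied to a Lipschitz convex gradient with $S$ nonempty and bounded, we prove the following.

1. If $(\tau,q)=(1,2)$, then $f(x_m)-f_*=O(m^{-2})$ for every $c>0$ and every starting point (Theorem 3.1).
2. Every other pair $(\tau,q)\in[0,1]\times(0,\infty)$ misses this rate on some one-dimensional problem (Theorem 4.1).
3. The bound that holds for all $m$ contains a factor $e^{D^2/(2c^2)}$, where $D$ is a level-set radius. No dimension-free bound can avoid it (Theorem 4.2).

To our knowledge, no accelerated rate was known for (1.2) with a constant cap. The method uses no values of $f$ and no Lipschitz constant. It does use the counter $m$, so it is not autonomous in the sense of Maier et al. (2023).

Section 2 states the algorithm, and Section 3 proves the accelerated rate. Section 4 gives the lower bounds, and Section 5 concludes.

## 2. The algorithm

Throughout, $\|\cdot\|$ is the Euclidean norm and $u^+=\max\{u,0\}$. The extrapolation and the direction below are those of ITTPRP, with the wider range of parameters in (1.2). Steps 3 and 4 are modified. We omit stopping tests so that all sequences are infinite.

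**Algorithm 1.**

**Step 0.** Choose $x_0=x_{-1}\in R^n$, $\mu,s,c,q>0$, $\rho\in(0,1)$ and $\tau\in[0,1]$. Set $\alpha_{-1}=s$ and $m=0$.

**Step 1.** Compute $\tau_m$ from (1.2) and set $v_m=x_m+\tau_m\Delta x_m$.

**Step 2.** With $y_m=\Omega(v_m)-\Omega(v_{m-1})$, set

$$d_m=-\Omega(v_m)+\frac{(\Omega(v_m)^Ty_m)\,d_{m-1}-(\Omega(v_m)^Td_{m-1})\,y_m}{\max\{\mu\|d_{m-1}\|\|y_m\|,\ \|\Omega(v_{m-1})\|^2\}}.$$

The fraction is omitted if $m=0$ or if its denominator vanishes.

**Step 3.** Let $\alpha_m$ be the largest $\alpha\in\{\alpha_{m-1}\rho^i:i=0,1,\dots\}$ for which $t=v_m+\alpha d_m$ and $x=v_m-\alpha\Omega(t)$ satisfy

$$\|\Omega(t)-\Omega(v_m)\|\,\|d_m\|\le\tfrac15\|\Omega(v_m)\|^2,\tag{2.1}$$

$$(\Omega(x)-\Omega(t))^T(x-t)\le\tfrac{\alpha}{4}\|\Omega(t)\|^2.\tag{2.2}$$

**Step 4.** Set $t_m=v_m+\alpha_md_m$ and $x_{m+1}=v_m-\alpha_m\Omega(t_m)$.

**Step 5.** Increase $m$ by one and return to Step 1.

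Test (2.2) is a relative error condition of the kind used in hybrid proximal extragradient methods (Monteiro and Svaiter, 2013).

**Remark 2.1.** Since $\tau_m\le1$, for $m\ge1$ we have

$$\tau_m\|\Delta x_m\|^2\le c^2m^{-q},\qquad \tau_m\|\Delta x_m\|\le c\,m^{-q/2}.\tag{2.3}$$

For $(\tau,q)=(1,2)$ the rule is a speed limit: the momentum is kept in full unless $\|\Delta x_m\|>c/m$.

The next lemma shows that Step 4 is a relaxed projection onto the usual hyperplane. Its first assertion is essentially Lemma 2.1 of Yuan et al. (2024).

**Lemma 2.1.** *Let $\kappa=1+2/\mu$. Then*

$$\Omega(v_m)^Td_m=-\|\Omega(v_m)\|^2,\qquad\|\Omega(v_m)\|\le\|d_m\|\le\kappa\|\Omega(v_m)\|.\tag{2.4}$$

*Every trial point $t$ satisfying (2.1) obeys*

$$\|\Omega(t)-\Omega(v_m)\|\le\tfrac15\|\Omega(v_m)\|.\tag{2.5}$$

*If $\Omega(v_m)\ne0$ and $\lambda_m=\Omega(t_m)^T(v_m-t_m)/\|\Omega(t_m)\|^2$ is the projection multiplier, then $\alpha_m/\lambda_m\in[8/15,9/5]$.*

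**Proof.** The fraction in Step 2 is orthogonal to $\Omega(v_m)$ and has norm at most $(2/\mu)\|\Omega(v_m)\|$. This gives (2.4), and (2.5) follows. By (2.1), (2.4) and (2.5), both $-\Omega(t_m)^Td_m/\|\Omega(v_m)\|^2$ and $\|\Omega(t_m)\|/\|\Omega(v_m)\|$ lie in $[4/5,6/5]$. Finally, $\alpha_m/\lambda_m=\|\Omega(t_m)\|^2/(-\Omega(t_m)^Td_m)$. ∎

## 3. Accelerated convergence

**Hypothesis A.** (i) $\Omega=\nabla f$ for a convex function $f$, and $S$ is nonempty and bounded.

(ii) $\Omega$ is Lipschitz continuous with constant $M>0$.

Under (i), all level sets of $f$ are compact (Rockafellar, 1970, Corollary 8.7.1).

**Lemma 3.1.** *Let Hypothesis A hold, and put $\bar\alpha=1/(25M\kappa^2)$. Step 3 accepts every trial value $\alpha\le\bar\alpha$. Hence $\underline\alpha:=\inf_m\alpha_m\ge\min\{s,\rho\bar\alpha\}$, and $\alpha_m\equiv s$ if $s\le\bar\alpha$. Moreover, for all $z\in R^n$,*

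$$\alpha_m\big(f(x_{m+1})-f(z)\big)+\tfrac12\|x_{m+1}-z\|^2+\tfrac14\alpha_m^2\|\Omega(t_m)\|^2\le\tfrac12\|v_m-z\|^2.\tag{3.1}$$

**Proof.** Let $\alpha\le\bar\alpha$. The left side of (2.1) is at most $M\alpha\kappa^2\|\Omega(v_m)\|^2$, so (2.1) holds. By (2.4) and (2.5),

$$\|x-t\|\le\alpha(\|\Omega(t)\|+\|d_m\|)\le\tfrac94\kappa\alpha\|\Omega(t)\|.$$

Thus the left side of (2.2) is at most $\frac{81}{400}\alpha\|\Omega(t)\|^2$, and (2.2) holds.

Next, convexity and (2.2) give

$$\begin{aligned}f(x_{m+1})-f(z)&\le\Omega(x_{m+1})^T(x_{m+1}-t_m)+\Omega(t_m)^T(t_m-z)\\&\le\tfrac14\alpha_m\|\Omega(t_m)\|^2+\Omega(t_m)^T(x_{m+1}-z).\end{aligned}$$

To obtain (3.1), multiply by $\alpha_m$ and use

$$2\alpha_m\Omega(t_m)^T(x_{m+1}-z)=\|v_m-z\|^2-\|x_{m+1}-z\|^2-\alpha_m^2\|\Omega(t_m)\|^2.\qquad∎$$

Only finitely many trials are rejected in the whole run. Apart from these, an iteration costs three evaluations of $\Omega$.

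Define

$$F_m=\alpha_{m-1}(f(x_m)-f_*),\qquad e_m=F_m+\tfrac12\tau_m^2\|\Delta x_m\|^2.$$

Taking $z=x_m$ in (3.1) and using $\alpha_m\le\alpha_{m-1}$, we obtain

$$F_{m+1}+\tfrac12\|\Delta x_{m+1}\|^2+\tfrac14\alpha_m^2\|\Omega(t_m)\|^2\le e_m.\tag{3.2}$$

In particular $e_m$ is nonincreasing. Hence $\operatorname{dist}(x_m,S)\le D$ for all $m$, where

$$D=\max\{\operatorname{dist}(x,S):\ \underline\alpha\,(f(x)-f_*)\le s\,(f(x_0)-f_*)\}<\infty.\tag{3.3}$$

When $\alpha_m\equiv s$, this is the radius about $S$ of the initial level set.

In the next two lemmas we assume Hypothesis A and take $\tau=1$, $q=2$, $c=1$. Put

$$h_m=\tfrac12\operatorname{dist}(x_m,S)^2,\qquad\delta_m=h_{m-1}-h_m,$$

$$Y_m=(m+1)^2e_m,\qquad u_m=(m+1)\delta_m,\qquad w_m=(m+2)\tau_m\delta_m.$$

The distance function is 1-Lipschitz. Together with (2.3), this gives, for $m\ge1$,

$$|\delta_m|\le\|\Delta x_m\|\max\{\operatorname{dist}(x_m,S),\operatorname{dist}(x_{m-1},S)\},\qquad|w_m|\le3D.\tag{3.4}$$

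The difficulty is that $\tau_m$ may be small at unpredictable times. The first inequality below shows that each such loss of momentum forces a loss of energy. The second adapts the distance recursion of Alvarez and Attouch (2001).

**Lemma 3.2.** *We have $\delta_1\ge F_1$ and, for $m\ge2$,*

$$\log(1/\tau_m)\le m^2(e_{m-1}-e_m),\tag{3.5}$$

$$u_m-w_{m-1}\ge\frac{Y_m-B_m}{m+1},\tag{3.6}$$

*where $B_m=(m+1)^2\big((m-1)^{-2}+\tfrac12m^{-2}\big)$ satisfies $B_m\le11$ and $B_m\to3/2$.*

**Proof.** By (3.2), $e_{m-1}-e_m\ge\frac12(1-\tau_m^2)\|\Delta x_m\|^2$. This proves (3.5) when $\tau_m=1$. If $\tau_m<1$, then $m^2\|\Delta x_m\|^2=1/\tau_m$, so

$$m^2(e_{m-1}-e_m)\ge\tfrac12(\tau_m^{-1}-\tau_m)=\sinh\log(1/\tau_m)\ge\log(1/\tau_m).$$

Now let $m\ge0$ and let $z$ be the projection of $x_m$ onto $S$. Then

$$\begin{aligned}\tfrac12\|v_m-z\|^2&=\tfrac{1+\tau_m}2\|x_m-z\|^2-\tfrac{\tau_m}2\|x_{m-1}-z\|^2+\tfrac{\tau_m(1+\tau_m)}2\|\Delta x_m\|^2\\&\le h_m-\tau_m\delta_m+\tau_m\|\Delta x_m\|^2.\end{aligned}$$

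With (3.1) this yields

$$\delta_{m+1}\ge\tau_m\delta_m+F_{m+1}-\tau_m\|\Delta x_m\|^2.$$

The case $m=0$ is $\delta_1\ge F_1$. For $m\ge2$, shifting the index and using (2.3) gives

$$\delta_m-\tau_{m-1}\delta_{m-1}\ge e_m-\tfrac12m^{-2}-(m-1)^{-2}.$$

Multiplication by $m+1$ gives (3.6). ∎

We now build a Lyapunov function in which the logarithm in (3.5) cancels. For $A>2$ let

$$\psi(u)=\begin{cases}A,&u\le1/A,\\1/u,&1/A<u<2,\\0,&u\ge2,\end{cases}\qquad\Phi(u)=\int_u^\infty\psi(r)\,dr.$$

The function $\Phi$ is nonnegative and $A$-Lipschitz, and $\Phi(0)=1+\log(2A)$. Since $\psi$ is nonnegative, nonincreasing and at most $1/u$ for $u>0$, all $u,w\in R$ and $\gamma\in(0,1]$ satisfy

$$\Phi(u)\le\Phi(w)-\psi(u)(u-w),\qquad\Phi(\gamma u)\le\Phi(u)+\log(1/\gamma).\tag{3.7}$$

**Lemma 3.3.** *For $m\ge2$, the quantity $Z_m=Y_m+\Phi(w_m)$ satisfies*

$$(m+1)(Z_m-Z_{m-1})\le2Y_m+A|w_m|-\psi(u_m)(Y_m-B_m).\tag{3.8}$$

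**Proof.** By (3.5),

$$Y_m-Y_{m-1}=(2m+1)e_m-m^2(e_{m-1}-e_m)\le\frac{2Y_m}{m+1}-\log\frac1{\tau_m}.$$

Since $w_m-\tau_mu_m=w_m/(m+2)$, inequalities (3.7) and (3.6) give

$$\begin{aligned}\Phi(w_m)&\le\Phi(u_m)+\log\frac1{\tau_m}+\frac{A|w_m|}{m+1}\\&\le\Phi(w_{m-1})-\psi(u_m)\frac{Y_m-B_m}{m+1}+\log\frac1{\tau_m}+\frac{A|w_m|}{m+1}.\end{aligned}$$

Add the two estimates. ∎

**Theorem 3.1.** *Let Hypothesis A hold, and run Algorithm 1 with $\tau=1$, $q=2$ and any $c>0$. With $D$ as in (3.3), for all $m\ge1$,*

$$f(x_m)-f_*\le\frac{400\,c\,(c+D)\,e^{D^2/(2c^2)}}{\underline\alpha\,(m+1)^2}.\tag{3.9}$$

*Moreover,*

$$\limsup_{m\to\infty}m^2\big(f(x_m)-f_*\big)\le\frac{3c^2}{2\underline\alpha},\qquad\min_{j\le m}\|\Omega(t_j)\|=O(m^{-3/2}).\tag{3.10}$$

**Proof.** The points $x_m/c$ are the iterates for the function $f(c\,\cdot)/c^2$, with safeguard constant 1 and the same steplengths. So we may assume $c=1$. The proof has two parts.

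*Part I. The bound (3.9).* Take $A=4$, and put $G=22+12D$ and $V_m=Z_m+\frac32G$.

Suppose that $m\ge2$ and $Y_m>G$. Set $X=Y_m-11$, so that $X>G/2$. By (3.8) and (3.4),

$$(m+1)(V_m-V_{m-1})\le2X+G-\psi(u_m)X.\tag{3.11}$$

For $\theta\in[1,2]$ and every $u$ we have $\psi(u)\ge2\theta-\theta^2u^+$. On the three pieces of $\psi$, this follows from $2\theta\le4$, from $1/u+\theta^2u\ge2\theta$, and from $2\theta\le2\theta^2$, respectively.

Choose $\theta=1+G/(2X)$, so that $2\theta X=2X+G$. The right side of (3.11) is then at most

$$\theta^2Xu_m^+=\Big(X+G+\frac{G^2}{4X}\Big)u_m^+\le V_mu_m^+.$$

It is also at most $2X+G\le2V_m$. Therefore

$$(1-\nu_m)V_m\le V_{m-1},\qquad\nu_m=\min\Big\{\delta_m^+,\frac2{m+1}\Big\}\le\frac23.$$

Since $-\log(1-\nu)\le\nu+\nu^2$ on $[0,2/3]$, we conclude that

$$V_m\le V_{m-1}\exp\Big(\delta_m^++\frac4{(m+1)^2}\Big)\quad\text{whenever }m\ge2\text{ and }Y_m>G.\tag{3.12}$$

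Fix $N\ge1$. Let $j$ be the largest index in $[1,N]$ with $Y_j\le G$, and let $j=1$ if there is none. Because $Y_1\le4F_1+2\le4\delta_1+2$, in both cases $Y_j\le G+4\delta_j^+$. Also $\Phi(w_j)\le1+\log8+12D\le G$. Hence

$$V_j\le\tfrac72G+4\delta_j^+\le\tfrac72G\,e^{\delta_j^+}.$$

For $j<m\le N$ we have $Y_m>G>B_m$. By (3.6), $\delta_{m-1}\ge0$ then implies $\delta_m>0$. Thus the indices in $[j,N]$ with $\delta_m\ge0$ form a final segment, possibly empty. Telescoping over this segment gives

$$\sum_{m=j}^N\delta_m^+\le\frac{D^2}2.$$

Finally, $\exp\big(\sum_{m\ge2}4(m+1)^{-2}\big)<5$. Iterating (3.12) gives

$$Y_N\le V_N\le\tfrac{35}2\,G\,e^{D^2/2}\le400(1+D)e^{D^2/2}.$$

This proves (3.9), since $\underline\alpha(f(x_N)-f_*)\le e_N$.

*Part II. The bounds (3.10).* Part I and compactness of the level sets give $\operatorname{dist}(x_m,S)\to0$. Part I and (3.2) give $\|\Delta x_m\|=O(1/m)$. By (3.4), $u_m\to0$ and $w_m\to0$.

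Now fix any $A>2$. Then $\psi(u_m)=A$ for large $m$, and

$$W_m:=Z_m-\Phi(0)-\frac{3A}{2(A-2)}=Y_m-\frac{3A}{2(A-2)}+o(1).$$

Inequality (3.8) becomes $(m+1)(W_m-W_{m-1})\le-(A-2)W_m+o(1)$. For each $\eta>0$ and all large $m$, it follows that

$$\Big(1+\frac{A-2}{m+1}\Big)(W_m-\eta)\le W_{m-1}-\eta.$$

The product of the factors on the left diverges, so $\limsup W_m\le\eta$. Letting $\eta\to0$ and then $A\to\infty$ gives $\limsup Y_m\le3/2$. This is the first claim.

Summing (3.2) gives

$$\tfrac14\underline\alpha^2\sum_{j=m}^{2m-1}\|\Omega(t_j)\|^2\le e_m=O(m^{-2}),$$

which proves the second. ∎

**Remark 3.1.** (i) Under the assumptions of the theorem, the test $\|\Omega(t_m)\|\le\varepsilon$ is met after $O(\varepsilon^{-2/3})$ evaluations. This is the order known for Nesterov's method (Shi et al., 2022).

(ii) If $s=\bar\alpha$ and $c$ is comparable to $D$, then (3.9) has the classical form $O(MD^2/m^2)$ for fixed $\mu$.

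(iii) The two bounds on $f(x_m)-f_*$ use Steps 2–4 only through the properties of $\alpha_m$ and through (3.1) without its residual term. The proximal gradient step with constant steplength at most $1/M$ satisfies that inequality (Beck and Teboulle, 2009, Lemma 2.3). Both bounds therefore also hold for the inertial proximal gradient method with rule (1.2) and $(\tau,q)=(1,2)$. The objective may then include a closed proper convex term, such as the indicator of a constraint set. It must be finite at $x_0$ and have a nonempty bounded set of minimizers.

## 4. Lower bounds and discussions

We first show that the parameters in Theorem 3.1 cannot be changed. We then show that its exponential factor is needed.

### 4.1. The other parameter values

**Theorem 4.1.** *Fix the parameters of Algorithm 1, and let $r>1$. In each case below there are a one-dimensional problem satisfying Hypothesis A and a starting point with the stated property.*

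*(i) If $\tau<1$ or $q>2$, then $\liminf m^r(f(x_m)-f_*)>0$. This also holds for the original ITTPRP algorithm with constraint set $R$, run without stopping tests.*

*(ii) If $\tau=1$ and $q\le r\le2$, then $\limsup m^r(f(x_m)-f_*)>0$.*

**Proof.** Take an integer $k\ge3$ and put $\beta=1/(k-2)$. Choose $k$ so large that $k\beta<r$ and, if $q>2$, also $1+\beta<q/2$. Let

$$\Omega(x)=\epsilon\operatorname{sign}(x)\min\{|x|,1\}^{k-1},\qquad f(0)=0,\qquad x_0=1.$$

Then $f(x)=\epsilon|x|^k/k$ on $[-1,1]$ and $M=(k-1)\epsilon$. We take $\epsilon>0$ small. In particular $s\le\bar\alpha$, so $\alpha_m\equiv s$.

In one dimension $d_m=-\Omega(v_m)$, and (2.5) gives

$$x_{m+1}=v_m-b_m\Omega(v_m),\qquad0<b_m\le2s,\qquad b_mM\le\tfrac12.\tag{4.1}$$

The original ITTPRP also satisfies (4.1), because its hyperplane is the single point $t_m$. Part (i) uses only (1.2) and (4.1).

*Case $\tau<1$.* Put $K=4s/(1-\tau)$. Take $\epsilon$ so small that $K\epsilon<1$ and $(1-K\epsilon)^{k-1}\ge(1+\tau)/2$. We claim that

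$$0<x_m\le1,\qquad0\le-\Delta x_m\le K\epsilon x_m^{k-1}.$$

This holds for $m=0$. If it holds for $m$, then $0<v_m\le x_m$, and

$$0\le-\Delta x_{m+1}\le(\tau K+2s)\epsilon x_m^{k-1}=\tfrac{1+\tau}2K\epsilon x_m^{k-1}.$$

Hence $x_{m+1}\ge(1-K\epsilon)x_m$, and the claim follows for $m+1$.

By the mean value theorem, $x_m^{2-k}-x_{m-1}^{2-k}\le(k-2)K\epsilon$. Thus $x_m\ge(1+(k-2)K\epsilon m)^{-\beta}$, which suffices because $k\beta<r$.

*Case $q>2$.* Put $a_m=\frac12(m+1)^{-\beta}$ and $g_m=\frac12(a_m-a_{m+1})$. Both $g_m$ and $a_m^{k-1}$ have exact order $(m+1)^{-1-\beta}$.

Since $|\Omega|\le\epsilon$, we have $|\Delta x_m|\le2s\epsilon m$. For small $\epsilon$ and all $m$, it follows that

$$\tau_m|\Delta x_m|\le g_m,\qquad2s\,\Omega(a_m)\le g_m.$$

Indeed, (2.3) gives the first inequality beyond an index independent of $\epsilon$, and the bound $2s\epsilon m$ gives it for the remaining indices.

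The map $v\mapsto v-b_m\Omega(v)$ is increasing. So $x_m\ge a_m$ implies $v_m\ge a_m-g_m$, and then $x_{m+1}\ge a_m-2g_m=a_{m+1}$. Hence $x_m\ge a_m$ for all $m$, and (i) is proved.

*Case $\tau=1$, $q\le r\le2$.* By (3.2), $E_m=sf(x_m)+\frac12|\Delta x_m|^2$ is nonincreasing. It is also positive. Indeed, $E_{m+1}=0$ gives $x_{m+1}=x_m=0$, then $v_m=0$ by (4.1), and then $E_m=0$ because $\tau_m>0$. This would lead back to $E_0=0$.

Suppose that $f(x_m)=o(m^{-r})$, so that $x_m\to0$. We first show that $E_m=o(m^{-r})$. For each $m$ there are two possibilities.

- If $\Delta x_j\Delta x_{j+1}>0$ for all $m\le j<2m$, then one of these $j$ satisfies $|\Delta x_{j+1}|\le|x_{2m}-x_m|/m=o(1/m)$.
- Otherwise $\Delta x_j\Delta x_{j+1}\le0$ for some such $j$. Then (4.1) gives $|\Delta x_{j+1}|\le b_j|\Omega(v_j)|\le4s|\Omega(x_{j+1})|$, so $|\Delta x_{j+1}|^2=O(f(x_{j+1}))$.

In both cases $E_{2m}\le E_{j+1}=o(m^{-r})$, as required.

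Since $r\ge q$, rule (1.2) now gives $\tau_m=1$ for all large $m$. For these $m$ we have $\Delta x_{m+1}=\Delta x_m-s\Omega(t_m)$, and so

$$E_{m+1}-E_m=s\big[f(x_{m+1})-f(x_m)-\Omega(t_m)\Delta x_{m+1}\big]-\tfrac12s^2\Omega(t_m)^2.$$

The points $x_m,x_{m+1},v_m,t_m$ have size $O(E_m^{1/k})$ and mutual distances $O(E_m^{1/2})$. On their convex hull, $|\Omega'|=O(E_m^{1-2/k})$. Both terms on the right are therefore $O(E_m^{2-2/k})$.

It follows that $E_m^{-(1-2/k)}$ has bounded increments. Hence $E_m$ is at least a positive multiple of $m^{-k\beta}$, which contradicts $E_m=o(m^{-r})$. ∎

**Corollary 4.1.** *Fix $\mu,s,\rho,c$, and let $\tau\in[0,1]$ and $q>0$. Algorithm 1 satisfies $f(x_m)-f_*=O(m^{-2})$ for every problem obeying Hypothesis A and every starting point if and only if $(\tau,q)=(1,2)$. In that case $O$ cannot be replaced by $o$.*

**Proof.** Combine Theorems 3.1 and 4.1. Use $r=3/2$ in part (i). In part (ii), use $\max\{1,q\}<r<2$ if $q<2$, and $r=2$ if $q=2$. ∎

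### 4.2. The exponential factor

The example below is a smoothed maximum of coordinates, which reveals one coordinate at a time. This device is classical in complexity theory (Nesterov, 2004, Section 3.2). Here the starting point is chosen to force a long path inside a small level set, and the speed limit converts length into time. For the lengths of gradient paths, see Gupta et al. (2021).

**Theorem 4.2.** *Let $\tau=1$, $q=2$ and $R\ge2c$, and fix $\mu,s,\rho$. In dimension $n=\lfloor e^{R^2/c^2-3}\rfloor$ there are a problem satisfying Hypothesis A and a starting point such that $\alpha_m\equiv s$, $D\le R$, and, for some $m\ge1$,*

$$f(x_m)-f_*\ge\frac{10^{-5}\,c^2\,e^{R^2/(2c^2)}}{s\,m^2}.$$

**Proof.** By scaling we may assume $c=1$. Note that $n\ge2$. Superscripts denote coordinates.

*Part I. The problem.* Put $\ell_j=j^{-1/2}$ and $x_0=(\ell_1,\dots,\ell_n)$. Define

$$\chi_1(t)=|t|,\qquad\chi_j(t)=|t|+n(|t|-\ell_j)^+\quad(2\le j\le n),\qquad p(x)=\max_j\chi_j(x^j).$$

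The function $p$ is convex and $(n+1)$-Lipschitz, and $p(x_0)=1$. With $M=1/(25s\kappa^2)$, let

$$f(x)=\min_y\Big\{\epsilon p(y)+\frac M2\|x-y\|^2\Big\},$$

and denote the minimizer by $\pi(x)$. This Moreau envelope is convex, and its gradient

$$\Omega(x)=M(x-\pi(x))\in\epsilon\,\partial p(\pi(x))$$

is $M$-Lipschitz. Also $S=\{0\}$, $f_*=0$ and $\alpha_m\equiv s$.

We let $\epsilon\to0$ with everything else fixed. Uniformly in $x$,

$$\|\Omega(x)\|\le(n+1)\epsilon,\qquad\|x-\pi(x)\|=O(\epsilon),\qquad\epsilon p(x)-O(\epsilon^2)\le f(x)\le\epsilon p(x).$$

If $f(x)\le f(x_0)$, then $p(x)\le1+O(\epsilon)$. For small $\epsilon$ this gives $|x^1|\le1+O(\epsilon)$ and $|x^j|\le\ell_j+1/n$ for $j\ge2$. Hence

$$D^2\le\sum_{j=1}^n\frac1j+2-\frac1n+O(\epsilon)\le\log n+3\le R^2.$$

*Part II. The coordinates start moving one at a time.* We have

$$\|\Delta x_{m+1}\|\le\tau_m\|\Delta x_m\|+s(n+1)\epsilon.\tag{4.2}$$

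Therefore $\tau_m\|\Delta x_m\|\le\min\{s(n+1)\epsilon m,1/m\}=O(\sqrt\epsilon)$, uniformly in $m\geq 1$. Put $\zeta=\epsilon^{1/4}$. For small $\epsilon$ and all $m$, both $x_{m+1}$ and $\pi(t_m)$ lie within $\zeta/(2n+2)$ of $x_m$.

For $0\le i\le n$, let $m_i$ be the first index with $p(x_{m_i})\le\ell_{i+1}+\zeta$. These indices are finite by Theorem 3.1, and $0=m_0<m_1\le\dots\le m_n$. We claim that

$$x_m^j=\ell_j\quad\text{for }j>i\text{ and }m\le m_i.\tag{4.3}$$

Suppose that $m<m_i$ and $x_m^j=x_{m-1}^j=\ell_j$, and put $y=\pi(t_m)$. Then

$$\chi_j(y^j)\le\ell_{i+1}+\zeta/2<p(x_m)-\zeta/2\le p(y).$$

So $p$ does not depend on the $j$th coordinate near $y$. Hence $\Omega(t_m)^j=0$ and $x_{m+1}^j=\ell_j$. Induction proves (4.3).

For $m<m_1$, the same argument shows that only $\chi_1$ is active at $\pi(t_m)$, so $\|\Omega(t_m)\|\le\epsilon$. Thus $\|\Delta x_m\|\le s\epsilon m$ for $m\le m_1$. By time $m_1$ the first coordinate has moved by at least $1-\ell_2-\zeta\ge1/4$. Therefore

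$$s\epsilon m_1^2\ge\tfrac14.\tag{4.4}$$

*Part III. Length and time.* Put $\xi_i=x_{m_i}$ and $\eta_i=\sum_{j\le i}(\ell_{i+1}+\zeta-\xi_i^j)$. Then $\eta_i\ge0$ and $\eta_0=0$. By (4.3), $\xi_{i-1}^i=\ell_i$. The Cauchy–Schwarz inequality gives

$$\|\xi_i-\xi_{i-1}\|\ge\ell_i\sum_{j\le i}(\xi_{i-1}^j-\xi_i^j)=\ell_i\big[i(\ell_i-\ell_{i+1})-\zeta+\eta_i-\eta_{i-1}\big].$$

Since $\ell_i$ decreases, summation by parts gives $\sum_{i=1}^n\ell_i(\eta_i-\eta_{i-1})\ge0$. Moreover,

$$i\ell_i(\ell_i-\ell_{i+1})=1-\sqrt{\frac i{i+1}}\ge\frac1{2(i+1)}.$$

The points $\xi_0$ and $\xi_1$ differ only in the first coordinate, and $\|\xi_1-\xi_0\|\le2$. For small $\epsilon$ we obtain

$$\sum_{i=2}^n\|\xi_i-\xi_{i-1}\|\ge\tfrac12\log\tfrac n2-2-n\zeta\ge\tfrac12\log n-\tfrac52.$$

On the other hand, by (4.2) and (2.3), this sum is at most

$$\sum_{m=m_1}^{m_n-1}\|\Delta x_{m+1}\|\le\log\frac{m_n}{m_1}+\frac1{m_1}+s(n+1)\epsilon m_n.$$

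If $s\epsilon m_n^2\le n$, the last two terms are $O(\sqrt\epsilon)$. Then $\log(m_n/m_1)\ge\frac12\log n-3$, and (4.4) gives

$$s\epsilon m_n^2\ge\tfrac14e^{-6}n.$$

This inequality also holds, trivially, if $s\epsilon m_n^2>n$.

By the minimality of $m_n$, we have $p(x_{m_n})>\ell_{n+1}+\zeta/2$. So $f(x_{m_n})\ge\epsilon\ell_{n+1}\ge\epsilon/\sqrt{2n}$ for small $\epsilon$. Since $n\ge\frac12e^{R^2-3}$,

$$s\,m_n^2f(x_{m_n})\ge\frac{e^{-6}\sqrt n}{4\sqrt2}\ge\frac{e^{-15/2}}8\,e^{R^2/2}\ge10^{-5}e^{R^2/2}.\qquad∎$$

**Remark 4.1.** Let $c=1$, $(\tau,q)=(1,2)$ and $R\ge2$. Consider all dimensions, all problems satisfying Hypothesis A, and all runs with $\alpha_m\equiv s$ and $D\le R$. Over these runs and all $m\ge1$, Theorems 3.1 and 4.2 give

$$10^{-5}e^{R^2/2}\le\sup\ s\,m^2\big(f(x_m)-f_*\big)\le400(1+R)e^{R^2/2}.$$

Thus every $c>0$ gives the accelerated order, but a moderate constant for all $m$ requires $c$ to be on the scale of the problem.

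## 5. Conclusions

The inertial safeguard of ITTPRP can serve as the acceleration mechanism. For Lipschitz convex gradient equations with a nonempty bounded solution set, Algorithm 1 with $\tau=1$ and $q=2$ has the rate $O(m^{-2})$. No other cap in $[0,1]$ and no other exponent gives this rate on all such problems. A safeguard constant $c$ that is too small costs a factor $e^{D^2/(2c^2)}$ in the worst case, and this factor disappears from the asymptotic bound.

The proof needs a nonincreasing multiplier in Step 4, so it does not settle whether the unrelaxed projection of ITTPRP is accelerated at $\tau=1$. It gives $\operatorname{dist}(x_m,S)\to0$, but not convergence to a single point when there are several solutions. The factor $1+R$ between the bounds in Remark 4.1 also remains open.

## References

Alvarez, F., Attouch, H., 2001. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. 9, 3–11.

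Apidopoulos, V., Aujol, J.-F., Dossal, C., 2020. Convergence rate of inertial forward–backward algorithm beyond Nesterov's rule. Math. Program. 180, 137–156.

Attouch, H., Boţ, R.I., Csetnek, E.R., 2023. Fast optimization via inertial dynamics with closed-loop damping. J. Eur. Math. Soc. 25, 1985–2056.

Attouch, H., Chbani, Z., Riahi, H., 2019. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case α ≤ 3. ESAIM Control Optim. Calc. Var. 25, 2.

Attouch, H., Peypouquet, J., 2016. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than 1/k². SIAM J. Optim. 26, 1824–1834.

Beck, A., Teboulle, M., 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2, 183–202.

Gupta, C., Balakrishnan, S., Ramdas, A., 2021. Path length bounds for gradient descent and flow. J. Mach. Learn. Res. 22.

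Ibrahim, A.H., Kumam, P., Abubakar, A.B., Abubakar, J., 2021. A method with inertial extrapolation step for convex constrained monotone equations. J. Inequal. Appl. 2021, 189.

Liang, J., Fadili, J., Peyré, G., 2017. Activity identification and local linear convergence of forward–backward-type methods. SIAM J. Optim. 27, 408–437. Numbering as in arXiv:1503.03703.

Lorenz, D.A., Pock, T., 2015. An inertial forward-backward algorithm for monotone inclusions. J. Math. Imaging Vis. 51, 311–325. Numbering as in arXiv:1403.3522.

Maier, S., Castera, C., Ochs, P., 2023. Near-optimal closed-loop method via Lyapunov damping. arXiv:2311.10053.

Monteiro, R.D.C., Svaiter, B.F., 2013. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23, 1092–1125.

Nesterov, Y., 1983. A method of solving a convex programming problem with convergence rate O(1/k²). Soviet Math. Dokl. 27, 372–376.

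Nesterov, Y., 2004. Introductory Lectures on Convex Optimization. Kluwer, Boston.

Rockafellar, R.T., 1970. Convex Analysis. Princeton University Press, Princeton.

Shi, B., Du, S.S., Jordan, M.I., Su, W.J., 2022. Understanding the acceleration phenomenon via high-resolution differential equations. Math. Program. 195, 79–148.

Solodov, M.V., Svaiter, B.F., 1999. A globally convergent inexact Newton method for systems of monotone equations. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods. pp. 355–369.

Yuan, G., Liang, C., Li, Y., 2024. An inertial conjugate gradient projection method for large-scale nonlinear equations and its application in the image restoration problems. J. King Saud Univ. Sci. 36, 103547.

Yuan, G., Zhang, M., 2015. A three-terms Polak–Ribière–Polyak conjugate gradient algorithm for large-scale nonlinear equations. J. Comput. Appl. Math. 286, 186–195.
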